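\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,pra]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\regret}{Rgrt}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\diss}{W_{\textnormal{diss}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\textemdash}

\begin{document}

\title{State-agnostic work extraction without confidence regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lumbreras, Huang, Hu, Gu and Tomamichel showed that a battery can be charged
from $N$ copies of an unknown pure qubit with cumulative dissipation
$O(\beta^{-1}\ln^2N\,\ln(N/\delta))$, with probability at least $1-\delta$.
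We give a short, self-contained proof. Our agent stores one $2\times2$ matrix
and multiplies it by one of six fixed matrices whenever the battery loses
energy. The analysis consists of one supermartingale and Markov's inequality.
It improves the bound by a factor $\ln N$, and the agent needs to know neither
$N$ nor $\delta$.
\end{abstract}

\maketitle

\head{Introduction}%
How much work does an agent lose by not knowing the state of its fuel? A known
pure qubit with degenerate levels yields work $\beta^{-1}\ln2$ in a bath at
inverse temperature $\beta$~\cite{szilard,ssp}. Lumbreras, Huang, Hu, Gu and
Tomamichel~\cite{source} considered an agent that is handed $N$ copies of an
\emph{unknown} pure qubit, one at a time, and learns only by reading its
battery. They proved that the total shortfall can be kept to
$O(\beta^{-1}\ln^2N\,\ln(N/\delta))$ with probability at least $1-\delta$.

Their proof needs a confidence bound on the infidelity in every round. This
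comes from the bandit algorithm of~\cite{ltt}, whose analysis combines weighted
least squares, a median of means, and a theorem on the eigenvalues of the design
matrix~\cite{lt24}. An inequality from~\cite{fo} then converts infidelity to
relative entropy. Later algorithms, which work in any dimension, refine an
estimate over a sequence of epochs. For qubits, the one in~\cite{lt26} has
expected cumulative infidelity $O(\ln^2N)$, and the summary in~\cite{laif}
reports an expected $O(\ln N)$ for $N\le2^{10^{50}}$. All of these protocols
are built around an estimate of the state. \emph{Does a bound on dissipation
require any guarantee on the accuracy of an estimate?} We show that it does not.

Two observations suffice. First, if the thermal interaction follows a schedule
fixed in advance, then only the \emph{sum} of the infidelities has to be
controlled. Second, a multiplicative update keeps this sum at
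$O(\ln(N/\delta))$, and its effect can be computed exactly at every state. We
therefore need no warm-up, epochs, local approximation or concentration
inequality beyond Markov's. No result of the papers above is used in the proof.

The closest method we know is the bandit principal component analysis of
Kot{\l}owski and Neu~\cite{kn}. They sample directions whose mean is a stored
density matrix and update it by log-determinant mirror descent. For real vectors
and directly observed nonnegative losses, they obtain logarithmic expected regret
when the best direction has zero loss. Our potential is essentially the part of
their Bregman divergence that varies at fixed determinant. Deforming a fixed set
of measurements by an invertible matrix appears in adaptive
tomography~\cite{mssk}, and changing the controls only after a failure is the
principle of single-shot measurement learning~\cite{llb}. Progress by repeated
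rescaling is familiar from linear programming~\cite{dv}. What we add is the
particular update below and its direct high-probability analysis.

\head{Extracting work from a guess}%
We use the model of~\cite{source}, which builds on~\cite{ssp}. For a unit vector
$\ket\phi$ we write $\phi=\ketbra\phi\phi$ and $\phi^\perp=\id-\phi$. There are
three systems:
\begin{itemize}
\item A qubit $A$ with degenerate Hamiltonian, supplied afresh in each round in
the unknown pure state $\psi$.
\item A battery $B$, a weight with sharply defined energy. The translation
$\Gamma_x$ raises this energy by $x$.
\item A reservoir $R$ of thermal qubits at inverse temperature $\beta$, with
Hamiltonians $\nu\ketbra11$ of adjustable gap $\nu$.
\end{itemize}
Round $k$ has three steps.
\begin{enumerate}
\item The agent picks a direction $\psi_k$ and an accuracy $\epsilon_k$, and
applies $\ketbra0{\psi_k}+\ketbra1{\psi_k^\perp}$ to $A$.
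\item For $\tau=1,\dots,M$ it takes a reservoir qubit of gap
\begin{equation}\label{eq:gap}
\nu_\tau=\frac1\beta\ln\frac{1-t_\tau}{t_\tau},\quad
t_\tau=\epsilon_k+\frac{\tau}{M}\Big(\frac12-\epsilon_k\Big),
\end{equation}
applies the energy-conserving swap
\begin{equation}\label{eq:swap}
\sum_{i,j}\ketbra ij_A\otimes\ketbra ji_R\otimes\Gamma_{(i-j)\nu_\tau},
\end{equation}
and discards the reservoir qubit.
\item It reads the change $\Delta W_k$ in the battery's energy.
\end{enumerate}
As in~\cite{source}, each round is taken in the quasi-static limit $M\to\infty$.

Let $p_k=1-|\langle\psi_k|\psi\rangle|^2$ and $0<\epsilon_k<\frac12$.
Appendix~\ref{app:work} shows that
\begin{equation}\label{eq:law}
\beta\Delta W_k=
\begin{cases}
\ln(2-2\epsilon_k)&\text{with probability }1-p_k,\\
\ln(2\epsilon_k)&\text{with probability }p_k.
\end{cases}
\end{equation}
The first value is positive and gives the reward $r_k=1$. The second is negative
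and gives $r_k=0$; we call it a \emph{failure}. The dissipation $\diss^k$ is the
amount by which the mean of $\Delta W_k$, given the agent's choices, falls short
of $\beta^{-1}\ln2$. Thus
\begin{equation}\label{eq:diss}
\beta\diss^k=-(1-p_k)\ln(1-\epsilon_k)-p_k\ln\epsilon_k .
\end{equation}
This is the relative entropy
$\mathrm D(\psi\|(1-\epsilon_k)\psi_k+\epsilon_k\psi_k^\perp)$ used
in~\cite{source}. The quantity to be bounded is
$\diss(N)=\sum_{k=1}^N\diss^k$.

Since Eq.~\eqref{eq:diss} is affine in $p_k$, there is no need for $\epsilon_k$
to be an upper bound on $p_k$. We simply set
\begin{equation}\label{eq:eps}
\epsilon_k=\frac1{k+2}.
\end{equation}
Each unit of infidelity then costs at most $\beta^{-1}\ln(N+1)$, and it remains
to control the \emph{regret} $\regret(N)=\sum_{k=1}^Np_k$.

\head{Learning only from failures}%
Let $\ket u$ range over the six eigenvectors of the Pauli matrices
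$\sigma_x,\sigma_y,\sigma_z$, and put
\begin{equation}
L_u=2^{-1/4}\,u+2^{1/4}\,u^\perp .
\end{equation}
Each $L_u$ has determinant one. The agent stores a matrix $G_k$, starting from
$G_1=\id$.

\medskip\noindent\textbf{Algorithm 1.} In round $k$:
\begin{enumerate}
\item Draw $u$ with probability
\begin{equation}\label{eq:pi}
\pi_u=\frac{\|G_k^\dagger\ket u\|^2}{3\tr(G_kG_k^\dagger)} .
\end{equation}
\item Extract work with accuracy~\eqref{eq:eps}, in the direction defined by
$\ket{\psi_k^\perp}\propto G_k^\dagger\ket u$.
\item After a failure, set $G_{k+1}=L_uG_k$. Otherwise set $G_{k+1}=G_k$.
\end{enumerate}
The $\pi_u$ sum to one because the six vectors form three orthonormal bases.

The purpose of $G_k$ is to annihilate $\ket\psi$, and we measure progress by
$V_k=\|G_k\ket\psi\|^2$. The weights~\eqref{eq:pi} cancel the normalization of
$\ket{\psi_k^\perp}$. Given a failure, $u$ is therefore distributed as the
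outcome of a random Pauli measurement on the state proportional to
$G_k\ket\psi$. Such an outcome has mean fidelity $2/3$ with the measured state,
whichever pure state it is. So a failure multiplies $V_k$ on average by
\begin{equation}
\frac23\cdot\frac1{\sqrt2}+\frac13\cdot\sqrt2=\sqrt{\frac89}<1 .
\end{equation}
Meanwhile $\det G_k=1$ forces the probability of a failure to be at most
$V_k/2$. Failures thus make further failures exponentially rare.
Appendix~\ref{app:regret} turns this into a regret bound, and
Appendix~\ref{app:work} deduces the following.

\head{Main Result}%
For every pure qubit state $\psi$, every $N\ge2$ and every $\delta\in(0,1)$,
Algorithm~1 achieves, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\diss(N)\le\beta^{-1}\ln(N+1)\Big(1+26\ln\frac N\delta\Big).
\end{equation}

This implies the main result of~\cite{source}, with one logarithm to spare.
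Appendices~\ref{app:regret} and~\ref{app:work} contain the whole proof.
Algorithm~1 draws random numbers, whereas the protocol of~\cite{source} does
not. Appendix~\ref{app:det} removes this difference: a variant whose directions
are determined by the past rewards satisfies Eq.~\eqref{eq:main} with $156$ in
place of $26$.

Reference~\cite{source} also charges $\beta^{-1}h(p_k)$ for erasing the outcome
of round $k$, where $h$ is the binary entropy. Since Eq.~\eqref{eq:diss} is a
cross-entropy, $h(p_k)\le\beta\diss^k$, and this charge at most doubles the
bound.

\head{Conclusion and outlook}%
Polylogarithmic dissipation follows from the first two moments of a Pauli
measurement and the conservation of a determinant. The expected dissipation of
Algorithm~1 is $O(\beta^{-1}\ln^2N)$, and Appendix~\ref{app:lower} shows that
this order is optimal in the model. The argument does not give the
round-by-round infidelity guarantee of~\cite{ltt}, which the theorem does not
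need. It would be interesting to know whether an equally simple update gives the
optimal dependence on the dimension for qudits.

\begin{thebibliography}{99}
\bibitem{szilard} L.~Szilard, Z. Phys. \textbf{53}, 840 (1929).
\bibitem{ssp} P.~Skrzypczyk, A.~J.~Short, and S.~Popescu, \emph{Work extraction
and thermodynamics for individual quantum systems}, Nat. Commun. \textbf{5},
4185 (2014).
\bibitem{source} J.~Lumbreras, R.~C.~Huang, Y.~Hu, M.~Gu, and M.~Tomamichel,
\emph{Quantum state-agnostic work extraction (almost) without dissipation},
arXiv:2505.09456 (2025).
\bibitem{ltt} J.~Lumbreras, M.~Terekhov, and M.~Tomamichel, \emph{Learning pure
quantum states (almost) without regret}, arXiv:2406.18370 (2024).
\bibitem{lt24} J.~Lumbreras and M.~Tomamichel, \emph{Linear bandits with
polylogarithmic minimax regret}, COLT 2024, arXiv:2402.12042.
\bibitem{fo} S.~T.~Flammia and R.~O'Donnell, \emph{Quantum chi-squared
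tomography and mutual information testing}, Quantum \textbf{8}, 1381 (2024).
\bibitem{lt26} J.~Lumbreras and M.~Tomamichel, \emph{Learning pure quantum
states in any dimension (almost) without regret}, arXiv:2605.09019 (2026).
\bibitem{laif} S.~Senge, \emph{LAIF: Autoresearch for the rest of us},
arXiv:2612.01141 (2026), Sec.~10.30.23.
\bibitem{kn} W.~Kot{\l}owski and G.~Neu, \emph{Bandit principal component
analysis}, COLT 2019, arXiv:1902.03035.
\bibitem{mssk} A.~D.~Moiseevskiy, G.~I.~Struchalin, S.~S.~Straupe, and
S.~P.~Kulik, \emph{Experimental adaptive quantum state tomography based on
rank-preserving transformations}, arXiv:2008.01691 (2020).
\bibitem{llb} S.~M.~Lee, J.~Lee, and J.~Bang, \emph{Learning unknown pure
quantum states}, arXiv:1805.06580 (2018).
\bibitem{dv} J.~Dunagan and S.~Vempala, \emph{A simple polynomial-time rescaling
algorithm for solving linear programs}, Math. Program. \textbf{114}, 101 (2008).
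\bibitem{harrow} A.~W.~Harrow, \emph{The church of the symmetric subspace},
arXiv:1308.6595 (2013).
\end{thebibliography}

\onecolumngrid
\appendix

\section{Learning pure states from failures}\label{app:regret}

\begin{theorem}\label{th:regret}
For every pure qubit state $\psi$ and every $N$, Algorithm~1 satisfies
\begin{equation}
\Ex\big[e^{\regret(N)/26}\big]\le1+\frac N{50}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Ex_k$ denote expectation conditioned on rounds $1,\dots,k-1$. These rounds
determine
\begin{equation}
V_k=\|G_k\ket\psi\|^2,\qquad
q_k=\frac{V_k}{\tr(G_kG_k^\dagger)},\qquad
f_u=\frac{|\bra uG_k\ket\psi|^2}{V_k}.
\end{equation}
Since $\det G_k=1$, we have $V_k>0$, and the two eigenvalues of $G_kG_k^\dagger$
have product one. Their sum is then at least $2$, so $q_k\le V_k/2$. If $\theta$
is the unit Bloch vector of $G_k\ket\psi/\sqrt{V_k}$, the six numbers $f_u$ are
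$(1\pm\theta_i)/2$ for $i=x,y,z$. Hence
\begin{equation}\label{eq:moments}
\sum_uf_u=3,\qquad\sum_uf_u^2=\sum_i\frac{1+\theta_i^2}2=2 .
\end{equation}

\emph{One round.} If $u$ is drawn, the infidelity $p_k$ equals
$p(u)=|\bra uG_k\ket\psi|^2/\|G_k^\dagger\ket u\|^2$. The probability of drawing
$u$ and then failing is therefore
\begin{equation}\label{eq:joint}
\pi_u\,p(u)=\frac{q_kf_u}3 .
\end{equation}
Summing over $u$ shows that the probability of a failure is
\begin{equation}\label{eq:small}
\Ex_k[p_k]=q_k\le V_k/2 .
\end{equation}
A failure at $u$ multiplies $V_k$ by
$2^{-1/2}f_u+2^{1/2}(1-f_u)=\sqrt2\,(1-f_u/2)$, and a success leaves it
unchanged. By Eqs.~\eqref{eq:moments} and~\eqref{eq:joint},
\begin{equation}
\frac{\Ex_k[V_{k+1}]}{V_k}
=1-q_k+\frac{\sqrt2\,q_k}3\sum_uf_u\Big(1-\frac{f_u}2\Big)
=1-q_k+\frac{2\sqrt2}3\,q_k .
\end{equation}
In every case $V_{k+1}\le\sqrt2\,V_k$, so $\Ex_k[V_{k+1}p_k]\le\sqrt2\,q_kV_k$.
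As $\sqrt2\,(\frac23+\frac1{25})=\sqrt{5618/5625}<1$, we obtain
\begin{equation}\label{eq:drift}
\Ex_k\Big[V_{k+1}\Big(1+\frac{p_k}{25}\Big)\Big]\le V_k .
\end{equation}

\emph{All rounds.} Let $Z_k=\prod_{s=1}^k(1+p_s/25)$, with $Z_0=1$. By
Eq.~\eqref{eq:drift}, $V_kZ_{k-1}$ is a supermartingale, and it starts at
$V_1Z_0=1$. Equation~\eqref{eq:small} then gives
\begin{equation}\label{eq:increment}
\Ex[Z_k-Z_{k-1}]=\frac1{25}\Ex[p_kZ_{k-1}]\le\frac1{50}\Ex[V_kZ_{k-1}]\le\frac1{50}.
\end{equation}
Thus $\Ex[Z_N]\le1+N/50$. Finally, $\ln(1+p/25)\ge p/(25+p)\ge p/26$ for
$p\in[0,1]$, so $Z_N\ge e^{\regret(N)/26}$.
\end{proof}

\section{Work extraction protocol}\label{app:work}

\subsection{Work distribution}

We derive Eq.~\eqref{eq:law} from the model. The reduction to independent bits
follows~\cite{source}, after which a variance bound is enough.

\begin{theorem}\label{th:work}
Fix $\psi_k$ and $0<\epsilon_k<\frac12$. As $M\to\infty$, the work $\Delta W_k$
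converges in distribution to the law~\eqref{eq:law}, and its mean converges to
the mean of that law.
\end{theorem}

\begin{proof}
The $\tau$th reservoir qubit is excited with probability $t_\tau$. By
Eq.~\eqref{eq:swap}, step $\tau$ acts on $AB$ with Kraus operators
$\ketbra ij\otimes\Gamma_{(i-j)\nu_\tau}$, multiplied by $\sqrt{t_\tau}$ if
$i=1$ and by $\sqrt{1-t_\tau}$ if $i=0$. A product of $M$ such operators
vanishes unless its indices form a chain $x_0\to x_1\to\dots\to x_M$. The battery
is therefore translated by
\begin{equation}
\Delta W_k=\sum_{\tau=1}^M(x_\tau-x_{\tau-1})\nu_\tau=-x_0\nu_1+S,\qquad
S=\sum_{\tau=1}^{M-1}x_\tau(\nu_\tau-\nu_{\tau+1}),
\end{equation}
where we used $\nu_M=0$. Here the bits are independent, with $\Pr[x_0=1]=p_k$
and $\Pr[x_\tau=1]=t_\tau$ for $\tau\ge1$.

The function $\ln\frac{1-t}t$ has derivative $-\frac1{t(1-t)}$, which is bounded
on $[\epsilon_k,\frac12]$. So each coefficient in $S$ is $O(1/M)$, and $S$ has
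variance $O(1/M)$. Its mean is a Riemann--Stieltjes sum:
\begin{equation}
\beta\Ex[S]=\beta\sum_{\tau=1}^{M-1}t_\tau(\nu_\tau-\nu_{\tau+1})
\longrightarrow\int_{\epsilon_k}^{1/2}\frac{t\,\mathrm dt}{t(1-t)}
=\ln(2-2\epsilon_k).
\end{equation}
Also $\beta\nu_1\to\ln\frac{1-\epsilon_k}{\epsilon_k}$. Hence the difference
between $\beta\Delta W_k$ and
$\ln(2-2\epsilon_k)-x_0\ln\frac{1-\epsilon_k}{\epsilon_k}$ tends to zero in mean
square. The latter variable has the law~\eqref{eq:law}.
\end{proof}

\subsection{Cumulative dissipation}

\begin{proof}[Proof of the Main Result]
Substituting $\epsilon_k=1/(k+2)$ into Eq.~\eqref{eq:diss} and telescoping gives
\begin{equation}\label{eq:reduction}
\beta\diss(N)=\sum_{k=1}^N\Big(\ln\frac{k+2}{k+1}+p_k\ln(k+1)\Big)
\le\ln(N+1)\big(1+\regret(N)\big).
\end{equation}
For $N\ge2$, Theorem~\ref{th:regret} gives $\Ex[e^{\regret(N)/26}]\le N$. By
Markov's inequality, $\regret(N)\le26\ln(N/\delta)$ with probability at least
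$1-\delta$. This proves Eq.~\eqref{eq:main}.
\end{proof}

Using Jensen's inequality instead gives
$\beta\Ex[\diss(N)]\le\ln(N+1)(1+26\ln N)$.

\section{Deterministic work extraction protocol}\label{app:det}

To avoid random numbers, the agent tries all six directions and moves the
weights $\pi_u$ into the update. Write $n_u$ for the Bloch vector of $u$.

\medskip\noindent\textbf{Algorithm 2.} Keep the accuracies~\eqref{eq:eps}, start
from $G_1=\id$, and group the rounds into blocks of six. In block $m$:
\begin{enumerate}
\item Multiply $G_m$ on the left by a unitary, chosen by any fixed rule, so that
$G_mG_m^\dagger$ is diagonal in the eigenbasis of $\sigma_x+\sigma_y+\sigma_z$.
Define $\pi_u$ from this $G_m$ by Eq.~\eqref{eq:pi}.
\item For each $u$, run one round in the direction orthogonal to
$G_m^\dagger\ket u$. Let $X_u=1$ if it fails and $X_u=0$ otherwise.
\item Set $b=\sum_u\pi_uX_un_u$ and
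$G_{m+1}=\big(\sqrt{1+|b|^2}\,\id-b\cdot\sigma\big)^{1/2}G_m$.
\end{enumerate}

\begin{theorem}
Algorithm~2 satisfies the Main Result with $156$ in place of $26$.
\end{theorem}

\begin{proof}
The matrix in parentheses in step~3 has positive eigenvalues
$\sqrt{1+|b|^2}\pm|b|$ with product one, so $|\det G_m|=1$ throughout. Step~1
does not change $V_m=\|G_m\ket\psi\|^2$. After that step, define $q_m$, $\theta$
and $p(u)$ as in Appendix~\ref{app:regret}. As there, $q_m\le V_m/2$ and
$\pi_up(u)=q_m(1+n_u\cdot\theta)/6$, which sums to $q_m$. Step~1 also gives
$\pi_u=\frac16(1\pm\lambda/\sqrt3)$ for some $\lambda\in[0,1]$, so
$\frac1{15}\le\pi_u\le\frac13$.

Let $\Ex_m$ condition on the earlier blocks. We have $\sum_un_u=0$,
$\sum_u(n_u\cdot\theta)n_u=2\theta$, and $n_u\cdot n_{u'}\le0$ for $u\ne u'$.
Therefore
\begin{equation}
\Ex_m[b]=\frac{q_m}3\,\theta,\qquad
\Ex_m[|b|^2]\le\sum_u\pi_u^2\,p(u)\le\frac{q_m}3 .
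\end{equation}
Since $V_{m+1}/V_m=\sqrt{1+|b|^2}-b\cdot\theta\le1+|b|^2/2-b\cdot\theta$, it
follows that $\Ex_m[V_{m+1}]\le(1-q_m/6)V_m$. The mean infidelity
$\bar p_m=\frac16\sum_up(u)$ of the block is determined by the earlier blocks,
and $\pi_u\ge\frac1{15}$ gives $\bar p_m\le\frac52q_m$. Hence
\begin{equation}
\bar p_m\le\frac54V_m,\qquad
\Ex_m\Big[V_{m+1}\Big(1+\frac{\bar p_m}{25}\Big)\Big]
\le\Big(1-\frac{q_m}6\Big)\Big(1+\frac{q_m}{10}\Big)V_m\le V_m .
\end{equation}
These replace Eqs.~\eqref{eq:small} and~\eqref{eq:drift}. With
$Z_n=\prod_{m\le n}(1+\bar p_m/25)$, the computation~\eqref{eq:increment} now
gives $\Ex[Z_n]\le1+n/20$. Take $n=\lceil N/6\rceil$, completing the last block
for the sake of the analysis. Then $\Ex[Z_n]\le N$, and
$\regret(N)\le6\sum_{m\le n}\bar p_m\le156\ln Z_n$. Markov's inequality and
Eq.~\eqref{eq:reduction} finish the proof.
\end{proof}

\section{Unavoidable dissipation}\label{app:lower}

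This appendix is not needed for the Main Result. Like the $\Omega(\ln N)$ regret
bound of~\cite{ltt}, it treats each direction as an estimate made from the
earlier copies. We use the standard identity
$\int\psi^{\otimes(k-1)}\,\mathrm d\psi=\Pi/k$, where $\mathrm d\psi$ is the
uniform probability measure on pure qubit states and $\Pi$ projects onto the
symmetric subspace of $k-1$ qubits~\cite{harrow}.

\begin{theorem}
Let $\psi$ be uniformly random. Every rule that chooses $(\psi_k,\epsilon_k)$
from the past rewards and independent randomness has
$\Ex[\diss(N)]\ge\frac1{16}\beta^{-1}\ln^2(N+1)$.
\end{theorem}

\begin{proof}
Fix the agent's random numbers. A record of $k-1$ rewards has likelihood
$\ell(\psi)=\bra\Phi\psi^{\otimes(k-1)}\ket\Phi$, for a product vector
$\ket\Phi$ determined by the record. Since
$\ell(\psi)\le\bra\Phi\Pi\ket\Phi=k\int\ell(\phi)\,\mathrm d\phi$, the posterior
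density of $\psi$ is at most $k$. Under the uniform measure, the infidelity with
a fixed direction is uniform on $[0,1]$. So
$p_k\in[\frac1{4k},1-\frac1{4k}]$ with probability at least $\frac12$. Using
$\beta\diss^k\ge h(p_k)$, we conclude that
\begin{equation*}
\beta\Ex[\diss(N)]\ge\frac12\sum_{k=1}^Nh\Big(\frac1{4k}\Big)
\ge\sum_{k=1}^N\frac{\ln(4k)}{8k}
\ge\frac18\int_1^{N+1}\frac{\ln x}x\,\mathrm dx
=\frac{\ln^2(N+1)}{16}.\qedhere
\end{equation*}
\end{proof}

\end{document}
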